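# The Worst-Case Label Complexity of Normalized Cut with Linear Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Xu, Li and Schuurmans impose known labels on the spectral relaxation of normalized cut as linear constraints, and observe that a few labels repair a poor segmentation. We determine how many labels can be needed. We consider graphs without self-loops, a target cut with a constant fraction of the volume on each side, and one initial label per side. Each label fixes the target's exact value at its node. Let $K$ and $M$ be the cut weight and the total volume, each multiplied by the resistance diameter. If misclassified nodes are labeled one at a time, the worst-case number of corrections is $\Theta(\min\{M,K^{3/2}M^{1/2}\})$, whereas harmonic interpolation needs $O(K)$. On certain unweighted $n$-node trees of bounded diameter, where the target is the optimal normalized cut and consists of one edge, every order of corrections takes $\Omega(\sqrt n)$ labels. If labels may also be placed on correctly classified nodes, the worst-case number needed is $\Theta(K^2)$.

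## 1. Introduction

Normalized cut is often used with a person in the loop, who inspects a segmentation, marks a wrong pixel, and asks for a new one. Xu, Li and Schuurmans [16] give a formulation suited to this use. The marks become linear equations on the spectral relaxation, and a projected power method solves the resulting problem. In their experiments a few marks are enough.

It is natural to ask whether this observation can be made into a guarantee. Harmonic interpolation, also known as the random walker [8, 19], has one: it needs $O(K)$ corrections, where $K$ is the weight of the target cut times the resistance diameter, however large the graph is [9, 11]. Constrained normalized cut minimizes the same energy under two more equations, for balance and normalization. The target satisfies both, so one might expect them to help.

In this paper we show that they destroy the guarantee, and we find what replaces it. Let $M$ be the volume times the resistance diameter. Under the assumptions of Section 2 (no self-loops, a target with a constant fraction of the volume on each side, exact label values and two initial labels), we prove the following.

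- The number of corrections is $O(\min\{M,K^{3/2}M^{1/2}\})$. For a worst-case order of corrections this is attained on weighted trees, for all large $K$ and $M$ (Theorems 1 and 3).
- There are unweighted trees with $K=O(1)$ on which every order of corrections takes $\Omega(\sqrt n)$ labels, while harmonic interpolation needs none (Theorem 2). Such examples must have nodes of large degree (Theorem 1).
- A user who may label any node needs $\Theta(K^2)$ labels in the worst case (Theorem 4).

The lower bounds hold for every global minimizer of the relaxation, so a better solver cannot avoid them.

Section 2 fixes the notation, and Section 3 states and proves the results. We compare them with earlier work in Section 4 and conclude in Section 5.

## 2. Preliminaries

Let $\mathcal G$ be a connected weighted graph on $n$ nodes without self-loops. It has degrees $d_i$, degree matrix $D$, Laplacian $L=D-W$ and volume $V=\sum_i d_i$. We write

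$$E(x,x')=x^\top Lx',\qquad \langle x,x'\rangle=x^\top Dx',\qquad \sigma(x)=\sum_i d_ix_i,$$

with $E(x)=E(x,x)$ and $\|x\|^2=\langle x,x\rangle$. The vector $x_U$ equals $x$ on $U$ and zero elsewhere.

The *target* is a partition $(\mathcal A,\mathcal A')$ with cut weight $\Phi$. Each side has volume at least $\beta V$, for a fixed $\beta\in(0,1/2]$. We encode the target by the vector $y$ that equals $2\,\mathrm{vol}(\mathcal A')/V$ on $\mathcal A$ and $-2\,\mathrm{vol}(\mathcal A)/V$ on $\mathcal A'$. Then $\sigma(y)=0$, $E(y)=4\Phi$ and $|y_i|\ge2\beta$. For equal volumes, $y_i=\pm1$.

An instance also specifies two *seeds* $s_+\in\mathcal A$ and $s_-\in\mathcal A'$, which belong to every label set $T$. The constrained normalized cut is

$$\min_f\ E(f)\quad\text{subject to}\quad \sigma(f)=0,\quad \|f\|=\|y\|,\quad f_T=y_T. \tag{1}$$

With $\mathbf g=D^{1/2}f/\|y\|$, this is problem (4) of [16] with label constraints. The label values are those that keep the target feasible. As in [16], the solution is thresholded at zero. Node $i$ is a *mistake* if $f_iy_i\le0$, in which case $|f_i-y_i|\ge2\beta$.

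The *resistance diameter* $R$ is the least number such that

$$(x_i-x_j)^2\le R\,E(x)\quad\text{for all }x,i,j. \tag{2}$$

Our two parameters are

$$K=\Phi R,\qquad M=VR.$$

Neither changes when the weights are rescaled. Applying (2) to $y$ and to the indicator of a node gives $K\ge1$ and $d_iR\ge1$. In particular $n\le M$.

Let $H_T=\{x:x_T=0,\ \sigma(x)=0\}$. The two values of $y$ differ by 2, so $\langle y,z\rangle=-2\sigma(z_{\mathcal A'})$ for $z\in H_T$. Hence $y+z$ is feasible for (1) exactly when

$$z\in H_T\quad\text{and}\quad\|z\|^2=4\sigma(z_{\mathcal A'}). \tag{3}$$

The *harmonic interpolant* $h$ minimizes $E$ subject only to $h_T=y_T$. It satisfies $E(h,x)=0$ whenever $x_T=0$. Therefore

$$E(f)=E(h)+E(f-h)\quad\text{whenever } f_T=y_T. \tag{4}$$

For a connected proper subset $C$ of the nodes, let $\mu(C)$ be the minimum of $E(x)/\|x\|^2$ over nonzero $x$ supported on $C$. We use three standard Perron–Frobenius facts. The minimizer, called the *ground state*, can be taken positive on $C$. For $\lambda<\mu(C)$, the submatrix of $L-\lambda D$ on $C$ has an entrywise positive inverse. The remaining entries of that inverse strictly decrease when a node is removed from $C$.

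## 3. Label complexity

### 3.1. The correction process

We study the following interaction.

> **A correction session**
> Set $T_0=\{s_+,s_-\}$. For $t=0,1,2,\dots$:
> 1. Let $f_t$ be any minimizer of (1) for $T=T_t$.
> 2. If $f_t$ has no mistake, stop. The session has length $N=t$.
> 3. Otherwise the user picks a mistake $i_t$, and $T_{t+1}=T_t\cup\{i_t\}$.

Our analysis starts from the classical optimality conditions for a quadratic on a sphere [6, 18].

**Lemma 1** *Let $f\ne y$ minimize (1). There are numbers $\lambda,\nu$ such that*

$$(Lf)_i=d_i(\lambda f_i+\nu)\quad\text{for } i\notin T. \tag{5}$$

*The form $Q(x,x')=E(x,x')-\lambda\langle x,x'\rangle$ is positive semidefinite on $H_T$. Writing $Q(x)=Q(x,x)$, every feasible $f'$ satisfies $E(f')-E(f)=Q(f'-f)$.*

**Proof** If $f+x$ is feasible, then $2\langle f,x\rangle=-\|x\|^2$. Taking $x=y-f$ shows that $\langle f,\cdot\rangle$ is nonzero on $H_T$, so Lagrange's rule gives (5). For feasible $f+x$ we then have

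$$E(f+x)-E(f)=2\lambda\langle f,x\rangle+E(x)=Q(x).$$

This is nonnegative. Every vector of $H_T$ not orthogonal to $f$ is a multiple of such an $x$, and these vectors are dense in $H_T$. ∎

### 3.2. Upper bound

For harmonic interpolation, each correction raises the energy by $\Omega(1/R)$. This can fail for (1), because $Q$ may be nearly singular. We charge such rounds to a second budget, of total size $M$.

For $t<N$, let $\lambda_t$ and $Q_t$ be given by Lemma 1, and put

$$c_t=\min\{E(x):x\in H_{T_t},\ x_{i_t}=1\}.$$

The set is nonempty because it contains a multiple of $y-f_t$. By (2), $c_t\ge1/R$. Also, $c_t$ is at least the total weight of the edges from $i_t$ to $T_t$.

**Lemma 2** *Let $\Lambda\ge0$, and let $I$ be a set of rounds in which $\lambda_t\le\Lambda$. Then*

$$\sum_{t\in I}c_t\le\beta^{-2}\,\Phi\,(2+8\Lambda M).$$

**Proof** Let $e_t$ be the minimizer that defines $c_t$, divided by $\sqrt{c_t}$. Then $E(e_t)=1$, and $E(e_t,x)=\sqrt{c_t}\,x_{i_t}$ for all $x\in H_{T_t}$. Later vectors $e_{t'}$ vanish at $i_t$, so the $e_t$ are orthonormal for $E$. They all vanish at the seeds. Applying (2) to $\sum_te_t(j)\,e_t$ therefore gives $\sum_te_t(j)^2\le R$ at every node $j$. Summing with weights $d_j$,

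$$\sum_t\|e_t\|^2\le M. \tag{6}$$

Put $\Delta=f_{t+1}-f_t\in H_{T_t}$ and $\delta_t=E(f_{t+1})-E(f_t)=Q_t(\Delta)\ge0$. Since $y$ is always feasible, $\sum_t\delta_t\le4\Phi$ and $E(\Delta)\le16\Phi$. Since $i_t$ is a mistake, $|\Delta_{i_t}|\ge2\beta$.

If $\lambda_t\le0$, then $4\beta^2c_t\le E(\Delta)\le\delta_t$. If $\lambda_t>0$, then $Q_t(e_t)\le1$ and $\lambda_t\|\Delta\|^2\le E(\Delta)$. The Cauchy–Schwarz inequality for each of the two forms gives

$$2\beta\sqrt{c_t}\le|Q_t(e_t,\Delta)|+\lambda_t|\langle e_t,\Delta\rangle|\le\sqrt{\delta_t}+\sqrt{16\Phi\lambda_t}\,\|e_t\|.$$

In both cases $4\beta^2c_t\le2\delta_t+32\Phi\Lambda\|e_t\|^2$ for $t\in I$. Now sum and use (6). ∎

It remains to bound the multiplier.

**Lemma 3** *In Lemma 1, suppose that $U_+=\mathcal A\setminus T$ and $U_-=\mathcal A'\setminus T$ have positive volumes $V_+$ and $V_-$. Then*

$$\lambda\le\frac{6\Phi+2\sqrt{\Phi\,\mathrm{vol}(T)}}{\min\{V_+,V_-\}}.$$

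**Proof** Let $F_\pm=E(f,\mathbf 1_{U_\pm})$. The edges leaving $U_\pm$ have total weight at most $\Phi+\mathrm{vol}(T)$, and $E(f)\le4\Phi$. So $|F_\pm|\le2\Phi+2\sqrt{\Phi\,\mathrm{vol}(T)}$.

With $z=f-y$, (3) gives $\sigma(z_{U_\pm})=\mp\|z\|^2/4$. Sum (5) over $U_\pm$, divide by $V_\pm$, and subtract the two equations to eliminate $\nu$:

$$2\lambda=\frac{F_++\lambda\|z\|^2/4}{V_+}+\frac{-F_-+\lambda\|z\|^2/4}{V_-}.$$

Finally, $\lambda\|z\|^2\le E(z)\le16\Phi$. ∎

**Theorem 1** *There is a constant $C_\beta$, depending only on $\beta$, such that every correction session has length*

$$N\le C_\beta\min\{M,\ K^{3/2}M^{1/2},\ K^3Rd_{\max}\},$$

*where $d_{\max}$ is the largest degree. Moreover, for $0<\tau\le1$, the mistakes have total volume at least $\tau V$ in at most $34K^2/(\beta^4\tau)$ rounds.*

**Proof** Let $C_1$ be a sufficiently large constant depending on $\beta$. We always have $N\le n\le M$. If $M<C_1K^3$, this implies all three bounds. So assume $M\ge C_1K^3$. In particular $\Phi\le\beta V/4$.

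Let $\omega_t=\sum_{t'<t}c_{t'}$. We show by induction that $\omega_t\le\beta V/8$. Suppose this holds at some $t<N$. The edges joining two nodes of $T_t$ on the same side have total weight at most $\omega_t$. Every other edge at $\mathcal A\cap T_t$ crosses the cut or ends in $U_+$. Hence

$$\beta V\le\mathrm{vol}(\mathcal A\cap T_t)+V_+\le2\omega_t+\Phi+2V_+.$$

Thus $V_+\ge\beta V/4$, and likewise $V_-\ge\beta V/4$, in round $t$ and all earlier rounds. Lemmas 2 and 3 now give

$$\omega_{t+1}\le C_2\Phi\Big(K+\sqrt{KR\,\mathrm{vol}(T_t)}\Big), \tag{7}$$

where $C_2$ depends only on $\beta$. The right side is at most $2C_2\Phi\sqrt{KM}=2C_2V\sqrt{K^3/M}$. For large $C_1$ this is at most $\beta V/8$, which completes the induction.

Since $N\le R\,\omega_N$, (7) yields

$$N\le C_2K\Big(K+\sqrt{KR\,\mathrm{vol}(T_N)}\Big).$$

Substituting $\mathrm{vol}(T_N)\le V$ gives the second bound. Substituting $\mathrm{vol}(T_N)\le(N+2)d_{\max}$ and solving for $N$ gives the third.

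If the mistakes in round $t$ have volume at least $\tau V$, then $\|f_t-y\|^2\ge4\beta^2\tau V$. Since $\lambda_t\|f_t-y\|^2\le16\Phi$, Lemma 2 applies to these rounds with $\Lambda=4\Phi/(\beta^2\tau V)$. Together with $c_t\ge1/R$, this proves the last statement. ∎

### 3.3. Lower bounds

All our examples have sides of equal volume and use one mechanism. Smoothing the target near the cut saves energy, but it violates the balance and normalization equations. The cheapest repair changes the sign of a weakly attached region that has no edge across the cut. When the user corrects that region, the repair moves to another one.

In the next two lemmas, $y_i=\pm1$, and $Z\subseteq\mathcal A$ is a union of components of $\mathcal G-T$ that have no edge to $\mathcal A'$. Thus $h=1$ on $Z$. For a minimizer $f$ of (1), put

$$\zeta=(y-f)_Z,\qquad a=\sigma(\zeta).$$

A node $i\in Z$ is a mistake exactly when $\zeta_i\ge1$. Call a component of $Z$ *$(v,\gamma)$-soft* if it supports a function $0\le\varphi\le1$ with $\|\varphi\|^2\ge v$ and $E(\varphi)\le\gamma$.

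**Lemma 4** *Let $a_0=\sigma(h-y)$ and $q_0=4\sigma((h-y)_{\mathcal A'})-\|h-y\|^2$. Suppose that $Z$ has $k'\ge2$ components that are $(v,\gamma)$-soft, and that $a_0^2\le k'vq_0$. Then $E(f-h)\le\gamma q_0/v$.*

**Proof** The $k'$ functions $\varphi_j$ are orthogonal for both forms, so $E(x)\le\gamma\|x\|^2/v$ on their span. Since $\sigma(\varphi_j)\ge\|\varphi_j\|^2\ge v$, the least squared norm of a vector in the span with $\sigma(x)=a_0$ is

$$\frac{a_0^2}{\sum_j\sigma(\varphi_j)^2/\|\varphi_j\|^2}\le\frac{a_0^2}{k'v}\le q_0.$$

As $k'\ge2$, some vector $x$ in the span has $\sigma(x)=a_0$ and $\|x\|^2=q_0$. By (3), $h-x$ is feasible. By (4), $E(f-h)\le E(x)$. ∎

The next lemma prevents the repair from being spread harmlessly over many components.

**Lemma 5** *Suppose that $a>0$ and that exactly one component $C_1$ of $Z$ minimizes $\mu$. Put $\kappa=-(\lambda+\nu)$. Then*

$$((L-\lambda D)\zeta)_i=\kappa d_i\quad\text{for } i\in Z, \tag{8}$$

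*and one of the following holds:*

*(i) $\lambda<\mu(C_1)$, $\kappa>0$, and $\zeta>0$ on $Z$;*

*(ii) $\sigma(\zeta_{C_1})\ge a$.*

*In particular, if $\|\zeta\|^2>a>\mathrm{vol}(C_1)$, then $Z$ contains a mistake.*

**Proof** Since $f=1-\zeta$ on $Z$ and its neighbors, (8) is a restatement of (5). If $\lambda<\mu(C_1)$, then $\zeta$ has the sign of $\kappa$ throughout $Z$, and $a>0$ gives (i).

Suppose instead that $\lambda\ge\mu(C_1)$. Let $\varphi$ be the ground state of $C_1$ with $\sigma(\varphi)=1$, so that $Q(\varphi)\le0$. Every other component $C$ has $\mu(C)>\lambda$. Otherwise $\mu(C_1)<\mu(C)\le\lambda$, and the difference of the two normalized ground states would lie in $H_T$ and have $Q<0$.

By (8), $Q(\zeta)=\kappa a$ and $Q(\zeta,\varphi)=\kappa$. Since $\zeta-a\varphi\in H_T$,

$$0\le Q(\zeta-a\varphi)=-\kappa a+a^2Q(\varphi).$$

Thus $\kappa\le0$. It follows that $\zeta\le0$ outside $C_1$, which gives (ii).

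If $Z$ contains no mistake, then $\zeta<1$. In that case (i) implies $\|\zeta\|^2\le a$, and (ii) implies $a\le\mathrm{vol}(C_1)$. ∎

**A family of trees.** Take a path $s_+,p_+,p_-,s_-$ whose three edges have weight $\Phi$. Attach leaves to $p_-$. We call $p_-$ together with these leaves the *star*, and denote its volume by $\Gamma$. Attach disjoint subtrees, called *branches*, to $s_+$. The side $\mathcal A$ consists of $s_+$, $p_+$ and the branches. Finally, attach leaves of total weight $b$ to $s_-$, with $b$ chosen to make the two volumes equal. We call these leaves the *ballast*. Thus $b$ is the total edge weight of the branches minus that of the star's leaves.

Let $Z$ be the set of unlabeled nodes in the branches.

**Lemma 6** *There is an absolute constant $\varepsilon\in(0,1/20)$ with the following property. Suppose that*

$$\Phi\le\varepsilon\Gamma,\qquad b\Phi\le\Gamma^2,\qquad3\gamma\Gamma\le\varepsilon\Phi v.$$

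*Suppose also that all labels other than the seeds lie in branches, and that at least $\max\{2,\Gamma/v\}$ components of $Z$ are $(v,\gamma)$-soft. Then every minimizer satisfies*

$$E(f-h)\le\varepsilon\Phi,\qquad0.6\,\Gamma\le a\le0.7\,\Gamma,\qquad2.2\,\Gamma\le\|\zeta\|^2\le2.3\,\Gamma.$$

**Proof** The vector $h-y$ equals $2/3$ on the star, $-2/3$ at $p_+$, and zero elsewhere. So in Lemma 4,

$$a_0=\tfrac23(\Gamma-2\Phi),\qquad q_0=\tfrac83\Gamma-\tfrac49(\Gamma+2\Phi)\in[2\Gamma,3\Gamma].$$

That lemma gives $E(u)\le\varepsilon\Phi$ for $u=f-h$.

It follows that $|u(p_\pm)|\le\sqrt\varepsilon$. The restriction of $u$ to the star has norm at most $\sqrt{\varepsilon\Gamma}+\sqrt{\varepsilon\Phi}$. Its restriction to the ballast has squared norm at most $\varepsilon\Phi$, so its weighted sum is at most $\sqrt{b\varepsilon\Phi}\le\sqrt\varepsilon\,\Gamma$ in absolute value. The node $p_+$ has volume $2\Phi\le2\varepsilon\Gamma$. For $z=f-y$ these estimates give

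$$\sigma(z_{\mathcal A'})=\big(\tfrac23+O(\sqrt\varepsilon)\big)\Gamma,\qquad\|z\|^2-\|\zeta\|^2=\big(\tfrac49+O(\sqrt\varepsilon)\big)\Gamma,$$

with absolute implied constants. By (3), $a=(\tfrac23+O(\sqrt\varepsilon))\Gamma$ and $\|\zeta\|^2=(\tfrac{20}9+O(\sqrt\varepsilon))\Gamma$. Take $\varepsilon$ small. ∎

We keep this $\varepsilon$ fixed from now on.

**Theorem 2** *For infinitely many $n$ there is an unweighted $n$-node tree of diameter $O(1)$, with a target and two seeds, such that:*

*(a) the target cuts one edge and minimizes the normalized cut;*

*(b) harmonic interpolation from the seeds makes no mistake;*

*(c) every correction session has length $\Omega(\sqrt n)$.*

Here $K=O(1)$ and $M=O(n)$, so by Theorem 1 the order $\sqrt n$ is the largest possible.

**Proof** Let $r=\lceil9/\varepsilon\rceil$, let $v$ be a large integer, and put $k=\lfloor v/(2r)\rfloor$. All weights are 1, so $\Phi=1$. For $1\le j\le k$, branch $j$ is a path of $r$ edges from $s_+$ to a center that carries $v+j$ leaves. The star has $3v-1$ leaves, so $\Gamma=6v$. Then $b$ is a positive integer at most $v^2$. The tree has $n=\Theta(v^2)$ nodes and diameter $2r+2$.

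Every cut of this tree has normalized cut value at least $4/V$, and the target attains this value. Also $h=1/3$ at $p_+$, $h=-1/3$ on the star, and $h=y$ elsewhere. This proves (a) and (b).

For (c), suppose that all labels other than the seeds lie in branches, and that at least three branches are *untouched*, meaning that they contain no label. We show that there is a mistake, and that all mistakes lie in branches. By induction, every session then has length at least $k-2$.

An untouched branch is $(2v,1/r)$-soft: let $\varphi$ rise linearly along the path and equal 1 on the center and leaves. So Lemma 6 applies, with $2v$ in place of $v$. Every node outside the branches is within distance 2 of a seed. At such a node $|f-h|\le\sqrt{2\varepsilon}<1/3$, so it is not a mistake.

We next check that one component minimizes $\mu$. An untouched branch has $\mu\le1/(2rv)$. This value strictly decreases with the number of leaves, because giving a new leaf the value of the center preserves the energy of a ground state and raises its norm.

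In a touched branch, the center is within distance $r-1$ of a label. If $x$ is supported on the unlabeled nodes of such a branch, then

$$\|x\|\le\sqrt{2(v+j)}\,|x(\text{center})|+(1+\sqrt2\,r)\sqrt{E(x)}\le\Big(\sqrt{(2r-1)v}+1+\sqrt2\,r\Big)\sqrt{E(x)}.$$

The terms $1$ and $\sqrt2\,r$ account for the deviations of the leaves from the center and for the path. For large $v$, every component of a touched branch therefore has $\mu>1/(2rv)$.

So $C_1$ is the largest untouched branch. Its volume is at most $3v$, while $a\ge3.6v$ and $\|\zeta\|^2>a$. Lemma 5 gives a mistake. ∎

To match Theorem 1 for large $K$, we make each branch absorb about $K$ corrections. The error will concentrate on one branch with amplitude about $\sqrt K$. Nodes near the base of that branch are then mistakes, and labeling one of them stiffens the branch only slightly.

**Theorem 3** *There is an absolute constant $c>0$ such that the following holds for all sufficiently large $K_0$ and $M_0$. There is a weighted tree, with two seeds and a target whose sides have equal volume, that has $K\le K_0$ and $M\le M_0$. On this tree, whichever minimizers are returned, the user can choose the corrections so that*

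$$N\ge c\min\{M_0,\ K_0^{3/2}M_0^{1/2}\}.$$

**Proof** *The tree.* Let $m\ge1$ be an integer and let $v\ge C_0m^2$, where $C_0$ is a large absolute constant. Use the family above with

$$\Gamma=50m^2v,\qquad\Phi=150m^2/\varepsilon,\qquad k=\lceil\varepsilon m^2v\rceil\ \text{branches}.$$

The star and the ballast each have one leaf.

Each branch has a path $s_+=x_0,x_1,\dots,x_{2m}$ with edges of weight $m$. Each of $x_1,\dots,x_m$ carries $m$ leaves of weight 1, called *probes*. We call $x_{2m}$ the *head*, and we call $x_1,\dots,x_{2m-1}$ together with the probes the *comb*. The head of branch $j$ carries one leaf of weight

$$v_j=v+\eta2^{-j},$$

where $\eta\in(0,1)$ is chosen below. For large $C_0$ we have $1\le b\le2kv$, and the three inequalities assumed in Lemma 6 hold with $\gamma=1$. Every node is within resistance 3 of $s_+$, so

$$K=O(m^2),\qquad M=O(m^2v^2). \tag{9}$$

*The session.* The user labels only probes and heads. The probes of every branch are labeled in the same fixed order, from $x_1$ outward. A branch is *live* if its head is unlabeled, and its *level* is its number of labeled probes.

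There are phases $\ell=0,\dots,m^2-1$. During phase $\ell$, every live branch has level $\ell$ or $\ell+1$. Let $J$ be the set of live branches of level $\ell$, and call the one of least index the *leader*. The user acts as follows.

- While $|J|\ge200m^2$, label the next probe of the leader.
- While $0<|J|<200m^2$, label a misclassified head in $J$.

The phase ends when $J$ is empty. At most $200m^4\le k/2$ heads are ever labeled, so this procedure labels at least $m^2k/2$ probes. We must show that each of its steps is a legal correction.

*Moments of the error.* A live branch is $(2v,1)$-soft: let $\varphi$ rise linearly from $x_m$ to the head and equal 1 on the head's leaf. So it has $\mu\le1/(2v)$. There are always at least $k/2\ge\Gamma/v$ live branches, so Lemma 6 applies.

The comb and head lie within resistance 2 of $s_+$, and the path and probe edges contribute at most $6m^2$ to their volume. Hence the unlabeled part of a comb has $\mu\ge1/(12m^2)>1/(2v)$. Let $\alpha_j$ be the value of $\zeta$ at head $j$. The same estimate, with $E(\zeta)\le\varepsilon\Phi=150m^2$, gives

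$$\|\zeta\|\le\Big(\sum_j2v_j\alpha_j^2\Big)^{1/2}+\sqrt{(12m^2+1)\,150m^2}.$$

Since $\|\zeta\|^2\ge2.2\,\Gamma$, for large $C_0$ we obtain

$$\sum_jv_j\alpha_j^2\ge\Gamma. \tag{10}$$

*One equation per branch.* For $\lambda\le1/(2v)$, let $G_\ell$ be the inverse of $L-\lambda D$ on the unlabeled part of a comb of level $\ell$. Put

$$A_\ell=m(1-\lambda)-m^2G_\ell(x_{2m-1},x_{2m-1}),\qquad B_\ell=m+m\,(G_\ell d)(x_{2m-1}),\qquad\theta=\frac{2-\lambda}{1-\lambda}.$$

Eliminate the comb and the head's leaf from (8). For a live branch $j$ of level $\ell$ this gives

$$(A_\ell-\lambda\theta v_j)\,\alpha_j=\kappa\,(B_\ell+\theta v_j). \tag{11}$$

Call the coefficient on the left the *pivot* of the branch. It is a Schur complement, so it has the sign of $\mu-\lambda$ for that branch.

By the monotonicity of the inverse, $A_{\ell+1}>A_\ell$ and $0<B_{\ell+1}\le B_\ell$. By compactness we can fix $\eta$ so that $A_{\ell+1}-A_\ell>\eta$ for all $\ell<m^2$ and all $\lambda\in[0,1/(2v)]$. On that interval $\lambda\theta\le1$.

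Put $P=A_\ell-\lambda\theta v$. For $\lambda>0$, the pivots at level $\ell+1$ exceed $P$, and those at level $\ell$ equal $P-\lambda\theta\eta2^{-j}$. So the leader has the strictly smallest pivot. Evaluating at $\lambda=\mu(\text{leader})$ shows that the leader has the strictly smallest $\mu$ among live branches. The other components of $Z$ are combs and single leaves, which have $\mu>1/(2v)$. Thus Lemma 5 applies, and $C_1$ is the unlabeled part of the leader.

A branch has volume at most $3v$. Case (ii) of Lemma 5 would give $(0.6\,\Gamma)^2\le3v\cdot2.3\,\Gamma$, which contradicts $\Gamma\ge50v$. So case (i) holds. All pivots are positive, $\kappa>0$, and $\zeta>0$ on $Z$. In particular,

$$\sum_jv_j\alpha_j\le a\le0.7\,\Gamma. \tag{12}$$

*Comparing the amplitudes.* If $\lambda>0$, positivity of the leader's pivot puts the other pivots of level $\ell$ in $[P/2,P]$. If $\lambda\le0$, then $A_\ell>0$, so the pivots of level $\ell$ lie in $[P,1.1P]$ and those of level $\ell+1$ are at least $P$. Let $\alpha_*=\kappa(B_\ell+\theta v)/P$. In both cases (11) gives:

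1. $\alpha_j\ge0.9\,\alpha_*$ at level $\ell$;
2. $\alpha_j\le1.1\,\alpha_*$ at level $\ell+1$;
3. $\alpha_j\le2.2\,\alpha_*$ for every live branch, except possibly the leader when $\lambda>0$.

By (10) and (12), $\max_j\alpha_j>1.4$. Properties 1 and 2 then show that some branch in $J$ has $\alpha_j>1$. Its head is a mistake, so the second kind of step is always available.

Now suppose that $|J|\ge200m^2=4\Gamma/v$. Property 1 and (12) give $2.2\,\alpha_*<1/2$. So the exception in property 3 occurs: $\lambda>0$, and only the leader has amplitude above $1/2$. By (10) and (12), its amplitude $\alpha$ satisfies $(v+1)\alpha^2\ge0.65\,\Gamma$. Hence $\alpha\ge5m$.

Since $\lambda$, $\kappa$ and $\zeta$ are positive, (8) shows that $\zeta$ is superharmonic on $Z$. Let the leader's next probe hang from $x_i$. No probe beyond $x_i$ is labeled. Compare $\zeta$ with the harmonic function that equals $\alpha$ at the head and vanishes at $x_{i-1}$ and at all probes of $x_i$. The conductance from $x_i$ to these zeros is $2m$, and its conductance to the head is at least $1/2$. The maximum principle gives

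$$\zeta(\text{next probe})\ge\zeta(x_i)\ge\frac{\alpha}{4m+1}\ge1.$$

So the first kind of step is also legal, and $N\ge\varepsilon m^4v/2$.

*The parameters.* Take $m=\lfloor c_1\min\{K_0^{1/2},M_0^{1/6}\}\rfloor$ and $v=c_2M_0^{1/2}/m$. Choose $c_2$ small, and then $c_1$ small. Then $v\ge C_0m^2$, and (9) gives $K\le K_0$ and $M\le M_0$. Finally $N=\Omega(m^3M_0^{1/2})$, which is the claimed bound. ∎

### 3.4. Freely placed labels

In the trees above, labeling $p_+$ and $p_-$ makes $h=y$, and then $y$ is the unique minimizer of (1). The sessions of Theorem 2 are long because these two nodes are never mistakes. We now let the user, who knows the target, label any node.

**Theorem 4** *In every instance, some set of at most $\lceil16K^2/\beta^2\rceil$ labels, added to the seeds, leaves no minimizer of (1) with a mistake.*

*Conversely, there is an absolute constant $c>0$ such that for all large $K_0$ there is an instance, with sides of equal volume and $K\le K_0$, in which every minimizer has a mistake whenever at most $cK_0^2$ labels are added to the seeds.*

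**Proof** *Upper bound.* Repeatedly label a node at which $|y-h|$ is largest, stopping if $h=y$. Let $\rho=R\,E(y-h)$. Only cut edges contribute to $E(y,\cdot)$, so

$$E(y-h)=E(y,y-h)\le4\Phi\|y-h\|_\infty.$$

By (4) and (2), each label lowers $\rho$ by at least $\|y-h\|_\infty^2\ge\rho^2/(16K^2)$. It therefore raises $1/\rho$ by at least $1/(16K^2)$. After the stated number of labels, $\rho<\beta^2$.

Any minimizer has $E(f-h)\le E(y-h)$ by (4). Hence $\|f-y\|_\infty\le2\sqrt\rho<2\beta$, and there is no mistake.

*Lower bound.* Let $m$ be a large integer, and put $v=m^3$, $\delta=2000/m$ and $w_0=v/(200m)$. Besides the seeds, the graph has the following parts.

- In $\mathcal A$ there are $m^2$ *branches*. Branch $j$ is a node joined to $s_+$ with weight 1, carrying a leaf of weight $v_j$. The $v_j\in[v,2v]$ are distinct.
- In $\mathcal A'$ there are $m^2$ *boundary pairs*. Each is a node joined to $s_-$ with weight 1 and to $s_+$ with weight $\delta$, carrying a leaf of weight $w_0$.
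- The seed $s_-$ carries a ballast leaf of weight $b=\sum_jv_j-m^2w_0\le2m^2v$, which makes the volumes equal.

Then $\Phi=2000m$ and $R\le5$, so $K\le10^4m$.

Add at most $m^2/2$ labels, and let $Z=\mathcal A\setminus T$. The vector $h-y$ is supported on the boundary pairs. It takes values in $[0,2\delta]$, and it is at least $\delta$ on every untouched pair. Each pair has volume between $2w_0$ and $4w_0$. So in Lemma 4,

$$10v\le a_0\le80v,\qquad\|h-y\|^2\le2\delta a_0=o(v),\qquad3a_0\le q_0\le4a_0.$$

At least $m^2/2$ branches are untouched, and these are $(v,1)$-soft. Hence $u=f-h$ has $E(u)\le320$.

Every boundary pair lies within resistance 2 of $s_-$. The restriction of $u$ to the pairs therefore has squared norm at most $2560w_0=o(v)$. Its weighted sum is at most $\sqrt{4w_0m^2\cdot2560w_0}<0.6v$ in absolute value. On the ballast, the corresponding bounds are $320$ and $\sqrt{320b}=o(v)$. By (3), for large $m$,

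$$a\ge9v,\qquad\|\zeta\|^2=4a-o(v)>a.$$

An untouched branch has $\mu=1-\sqrt{v_j/(v_j+1)}$, and these values are distinct. Every other component of $Z$ is a single node and has $\mu=1$. All components have volume at most $5v$. Lemma 5 now gives a mistake. Take $m=\lfloor K_0/10^4\rfloor$. ∎

### 3.5. Discussion

The lower bound of Theorem 2 survives if the user labels all current mistakes at once. A branch containing a mistake contributes at least $1/(r+1)$ to $E(f-h)\le\varepsilon$, so at most nine branches contain mistakes in any round. Such a user still needs $\Omega(\sqrt n)$ rounds.

The cause is the equality in the normalization. Suppose it is relaxed to $\|f\|\le\|y\|$. The feasible sets are then convex and nested, so the usual projection argument [9] gives

$$E(f_{t+1})-E(f_t)\ge E(f_{t+1}-f_t)\ge4\beta^2/R.$$

Every session then ends after at most $K/\beta^2$ corrections, with the balance constraint still in place.

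## 4. Related work

Yu and Shi [17] added homogeneous grouping constraints to normalized cut. Eriksson, Olsson and Kahl [4] and Xu, Li and Schuurmans [16] allowed general linear equations, and Zhou, Bai and Li [18] developed the theory of the resulting problem together with a Lanczos solver. Joachims [12] combined balance and normalization with soft labels, and Rangapuram and Hein [15] gave a tight nonlinear relaxation for pairwise constraints. We know of no earlier bound on the number of corrections, or of freely placed labels, that (1) requires.

Our correction sessions follow Littlestone's mistake-bound model [14], and Section 3.4 is a teaching problem in the spirit of Goldman and Kearns [7]. Mistake bounds in terms of cut size and resistance diameter are due to Herbster and Pontil [11] and Herbster and Lever [9].

The closest earlier example is that of Herbster, Lever and Pontil [10], who force Laplacian interpolation to make $\Omega(\sqrt n)$ mistakes on a star of long paths. That example relies on a large diameter and is consistent with the $O(K)$ bound. Our trees also have many branches at one hub. In Theorem 2, however, the diameter and $K$ are bounded, and the mistakes come from the two global constraints. Label selection for other predictors is studied in [2], and spectral clustering with noisy labels in [5].

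Two proof ideas have precedents. The second budget in Lemma 2 resembles the potential arguments for second-order online learners [1]. Lemma 5 is related to the anti-maximum principle [3] and to the description of Fiedler vectors of trees by Perron branches [13].

## 5. Conclusion

For loop-free graphs, exact labels and targets with a constant fraction of the volume on each side, we determined the worst-case label complexity of constrained normalized cut up to constant factors. It is $\Theta(\min\{M,K^{3/2}M^{1/2}\})$ for corrections and $\Theta(K^2)$ for freely placed labels. In neither model does the $O(K)$ guarantee of harmonic interpolation carry over.

Two questions remain. Our examples use nodes of large degree, and we have not determined the exact rate when degrees are bounded, where Theorem 1 gives $O(K^3Rd_{\max})$. We also do not know the rate when the normalization is kept and the balance constraint is dropped.
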